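# Identifying Affine Latency Functions from Passive Equilibrium Data under Hidden Common Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-driven toll design extracts disturbances from flow and travel-time records by subtracting a latency model that is assumed known. We ask whether the same records determine that model when the demand and the toll never change. We consider acyclic single origin-destination networks with affine latencies, in which every edge is used at equilibrium. Edgewise regression fails, since a weighted average of its slopes is exactly zero. Nevertheless, if disturbances are uncorrelated across edges, a slope is identified if and only if the biconnected block containing its edge has at least three edges. Our main result lets the disturbances on the $m$ edges share $r$ hidden factors with unknown loadings. Suppose that every block has at least three edges, and that the cycle and cut spaces have bases whose vectors involve at most $\sqrt m/4$ edges, as in large grids. Then the slopes are generically identified when $\binom{m-r+1}{2}>2m$, and generically not identified when $\binom{m-r+1}{2}<2m$. Such networks tolerate about $m-2\sqrt m$ hidden factors, whereas parallel networks tolerate none.

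## I. Introduction

Setting a congestion toll requires knowing how fast travel time grows with flow. Chiu, Li, and Ferguson [1] recently showed how to compute distributionally robust tolls by convex programming when affine latencies are perturbed by random disturbances. Their designer holds a set of flow-latency observations, and is also given the latency functions. Subtracting the latter from the former yields the disturbance samples on which the design rests.

We ask whether the observations can supply the latency functions too. The difficulty is that users react to disturbances. A road may carry more traffic precisely because it is fast that day. In the model of [1], with the toll held fixed, this reaction is the only reason that flows vary. Moreover, unrecorded causes such as weather may disturb many roads at once.

Existing methods for learning latency models use external instruments [2], or fit equilibrium conditions by inverse optimization [3]. Alternatively, one can search for good tolls by experiment [4]. In econometrics, restrictions on the covariance of shocks are a classical substitute for instruments [5]. For one supply and one demand equation they leave a hyperbola of solutions [6].

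The closest work is that of Qian [7], which builds on granular instrumental variables [8]. When three or more units respond to one common aggregate, Qian shows that uncorrelated shocks and a sign restriction identify their individual slopes. Qian also shows that an unknown factor structure destroys identification. A network of parallel edges has essentially this form, and we claim no novelty in that case. In classical factor analysis, where there are no slopes to find, generic identification holds when $\binom{m-r+1}{2}>m$. This is Ledermann's bound, whose sufficiency was proved by Bekker and ten Berge [9].

We make three contributions for acyclic single origin-destination networks with affine latencies and full utilization. First, when disturbances are uncorrelated, we recover the slopes of three edges of one block that meet at a node from eigenvectors of $2\times2$ matrices, using data from those edges alone (Thm. 1). Second, for uncorrelated disturbances, we show that bridges and two-edge Pigou blocks are the only obstructions to identification (Thm. 2). Third, when the network has no such blocks and has sufficiently sparse cycle and cut bases, we determine how many hidden factors it generically tolerates, apart from one equality case (Thm. 3). To our knowledge, these are the first such results for congestion games on general topologies. In particular, the impossibility found in [7] does not carry over to large grids.

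*Notation.* Vector inequalities are entrywise. We write $A\succeq0$ and $A\succ0$ for positive semidefinite and positive definite matrices. "Almost every" refers to Lebesgue measure. We use the following facts about semialgebraic sets and maps [10, Sec. 2.8, Thm. 9.3.2]:

- Maps do not increase dimension, and injective maps preserve it.
- The dimension of a set is at most that of its image plus the largest dimension of a fiber.
- A subset of $\mathbb R^n$ is null if its dimension is below $n$, and has nonempty interior otherwise.

## II. Problem Setup

### A. Network Structure

Let $(V,E)$ be an acyclic directed multigraph with $m$ edges, one origin, and one destination. Every edge lies on an origin-destination path. Let $R$ be the node-edge incidence matrix without the destination row. The feasible flows are $\{f\ge0:Rf=\eta\}$, where $\eta$ encodes a fixed positive demand. The *cycle space* is $\mathcal C=\ker R$, and the *cut space* is $\mathcal C^\perp=\operatorname{range}R^\top$.

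Cycles below are simple and ignore edge directions. Two edges belong to the same *block* if they coincide or lie on a common cycle. A block with one edge is a *bridge*. A block with two edges is a parallel pair, which we call a *Pigou block*. A *junction* consists of three distinct edges of one block with a common endpoint. A block with at least three edges either contains a junction or is a cycle.

The *width* $w$ is the least integer such that $\mathcal C$ and $\mathcal C^\perp$ both have bases of vectors with at most $w$ nonzero entries. For a planar network, $w$ is at most the larger of the maximum degree and the maximum length of a bounded face. Thus square grids have $w\le4$.

### B. Selfish Routing and Observed Data

Each edge has a continuous, strictly increasing latency function $\ell_e$, a random disturbance $\alpha_e$, and a fixed toll $\tau_e$, possibly zero. Users see $\alpha$ and settle at the unique equilibrium $f$, which minimizes
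$$\sum_e\int_0^{f_e}\big(\ell_e(x)+\alpha_e+\tau_e\big)\,dx$$
over feasible flows. By uniqueness and compactness, $f$ is continuous in $\alpha$. The designer knows the network and observes independent copies of $(f,y)$, where $y_e=\ell_e(f_e)+\alpha_e$.

## III. Preliminaries and Simplifying Assumptions

### A. Key Assumptions and Consequences

We work in the regime studied in [1].

**Assumption 1 (Linear Latencies).** $\ell_e(x)=\beta_ex$ with $\beta_e>0$.

**Assumption 2 (Full Utilization).** The covariance $\Sigma$ of $\alpha$ exists and is positive definite, and $f>0$ almost surely.

Affine latencies are covered by including free-flow times in the unknown mean of $\alpha$. Put $B=\operatorname{diag}(\beta)$ and
$$\Gamma=B^{-1}-B^{-1}R^\top(RB^{-1}R^\top)^{-1}RB^{-1}.$$
For any vector $a$, the unique $v\in\mathcal C$ with $Bv+a\in\mathcal C^\perp$ is $-\Gamma a$. Hence $\Gamma=Z(Z^\top BZ)^{-1}Z^\top$ for any basis matrix $Z$ of $\mathcal C$. In particular, $\Gamma B\Gamma=\Gamma$, and $\Gamma_{eg}=0$ for edges in different blocks.

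When $f>0$, the equilibrium condition is $y+\tau\in\mathcal C^\perp$. Writing tildes for centered variables, we obtain, as in [1],
$$\tilde f=-\Gamma\tilde\alpha\in\mathcal C,\qquad \tilde y=(I-B\Gamma)\tilde\alpha\in\mathcal C^\perp.\tag{1}$$
The orthogonality in (1) is Tellegen's theorem [11], and it rules out the obvious estimator.

**Proposition 1.** Under Assumptions 1–2, let $\hat b_e=\operatorname{Cov}(f_e,y_e)/\operatorname{Var}(f_e)$ be the population regression slope on each edge with nonconstant flow. Then $\sum_e\operatorname{Var}(f_e)\hat b_e=0$. If $\Sigma$ is proportional to $B$, then every $\hat b_e$ is zero.

*Proof.* Take expectations in $\tilde f^\top\tilde y=0$. If $\Sigma=cB$, then $\operatorname{Cov}(y,f)=-cB(\Gamma-\Gamma B\Gamma)=0$. ∎

Without a restriction on the disturbances, no other estimator can succeed either.

**Proposition 2.** Under Assumptions 1–2, let $b>0$ be any vector. The model with slopes $b$ and disturbance $y-\operatorname{diag}(b)f$ satisfies Assumptions 1–2 and generates the same data.

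*Proof.* At the flow $f$, the new model has edge costs $y+\tau$, so $f$ is its equilibrium. Consider
$$T_b:\mathcal C^\perp\times\mathcal C\to\mathbb R^m,\qquad T_b(u,v)=u-\operatorname{diag}(b)v.$$
If $T_b(u,v)=0$, then $0=u^\top v=\sum_eb_ev_e^2$, so $u=v=0$. Thus $T_b$ is an isomorphism, and the new disturbance has covariance
$$\Sigma(b)=(T_bT_\beta^{-1})\,\Sigma\,(T_bT_\beta^{-1})^\top\succ0.\tag{2}$$
∎

We next determine how a disturbance moves traffic on an adjacent edge. The monotonicity argument in part (b) follows the theory of substitutes and complements of Granot and Veinott [12].

**Lemma 1.** Let $e\ne g$ lie in one block and share a node $v$. Set $\sigma_e=1$ if $e$ leaves $v$ and $\sigma_e=-1$ otherwise, and define $\sigma_g$ likewise.

(a) For all positive slopes, $\sigma_e\sigma_g\Gamma_{eg}<0$.

(b) Let the latencies be arbitrary continuous, strictly increasing functions. Suppose the disturbances are independent with finite positive variances, and $\mathbb P(f>0)>0$. Then $\sigma_e\sigma_g\operatorname{Cov}(\alpha_e,\varphi(f_g))>0$ for every continuous, strictly increasing $\varphi$.

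*Proof.* (a) Let $u$ and $u'$ be the other endpoints of $e$ and $g$. Regard the slopes as resistances. Let $h$ be the potential of a unit current from $u$ to $v$, with $h(v)=0$. Since $RB^{-1}R^\top$ is the grounded Laplacian,
$$\sigma_e\sigma_g\Gamma_{eg}=-\frac{h(u')}{\beta_e\beta_g}.\tag{3}$$
The minimum principle gives $h\ge0$ and $h(u)>0$. At each node other than $u,v$, the value of $h$ is a positively weighted average of its neighbors' values. A cycle through $e$ and $g$ contains a path from $u$ to $u'$ that avoids $v$, possibly of length zero. Positivity propagates along this path.

(b) Raise $\alpha_e$ by $t>0$ and keep the other disturbances fixed. Let the equilibrium move from $f$ to $f'$, and put $z=f'-f$. Decompose the circulation $z$ into positive multiples of signed cycle vectors $\chi$, each agreeing in sign with $z$ on its support.

Each $\chi$ is a feasible direction at $f$, and $-\chi$ is a feasible direction at $f'$. The two optimality conditions give
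$$\chi^\top\big(\ell(f')-\ell(f)\big)+t\chi_e\le0.$$
The first term is positive, so $\chi_e=-1$. If the cycle also contains $g$, conservation at $v$ gives $\chi_g=\sigma_e\sigma_g$. Therefore $\sigma_e\sigma_gz_g\ge0$.

Suppose that $f,f'>0$. Form $\Gamma$ from the secant slopes $(\ell_k(f'_k)-\ell_k(f_k))/z_k$, using the value $1$ where $z_k=0$. Subtracting the equilibrium conditions gives $z_g=-t\Gamma_{ge}$, so $\sigma_e\sigma_gz_g>0$ by (a). If only one of $f,f'$ is positive, apply this on a short subinterval at that end and use monotonicity on the rest. The inequality is again strict.

Finally, replace $\alpha_e$ by an independent copy $\alpha_e'$, and let $f'$ now denote the resulting flow. Then
$$2\operatorname{Cov}(\alpha_e,\varphi(f_g))=\mathbb E\big[(\alpha_e'-\alpha_e)(\varphi(f_g')-\varphi(f_g))\big].$$
After multiplication by $\sigma_e\sigma_g$, the integrand is nonnegative. It is positive on the event $\{f>0,\ \alpha_e'\ne\alpha_e\}$, which has positive probability. ∎

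### B. Problem Statement

Suppose the designer knows only that the disturbances consist of uncorrelated edge noise and at most $r$ hidden common factors. That is, $\Sigma$ belongs to
$$\mathcal F_r=\{D+UU^\top:\ D\succ0\text{ diagonal},\ U\in\mathbb R^{m\times r}\}.$$
Call $b>0$ *$r$-consistent* if $\Sigma(b)\in\mathcal F_r$. The slope $\beta_e$ is *identified* if $b_e=\beta_e$ for every $r$-consistent $b$. By Prop. 2, this says exactly that the law of $(f,y)$ determines $\beta_e$ within this class of models.

We aim to decide which slopes are identified. When all are, the law of $\alpha=y-Bf$ is identified too. The robust toll program of [1] can then be formed without prior knowledge of the latencies.

By (2), identification depends only on $(\beta,\Sigma)$ and is unaffected by rescaling $\Sigma$. Up to such rescaling, every pair with $\beta>0$ and $\Sigma\succ0$ occurs under Assumptions 1–2. Indeed, take a positive feasible flow $q$ and a small bounded disturbance centered at $-Bq-\tau$.

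## IV. Main Results

We first treat uncorrelated disturbances (Sec. IV-A), and then reduce the problem with hidden factors to that case (Sec. IV-B).

### A. Characterization of Identifiable Slopes without Hidden Factors

**Theorem 1 (Junction Formula).** Let edges $1,2,3$ form a junction, and suppose that one of the following holds.

(i) Assumptions 1–2 hold and $\Sigma$ is diagonal. Put $x_i=f_i$.

(ii) The hypotheses on latencies and disturbances in Lemma 1(b) hold, and $\ell_i=\beta_i\varphi_i$ for $i=1,2,3$, with $\beta_i>0$ and $\varphi_i$ known. Put $x_i=\varphi_i(f_i)$.

Let $M_{ij}=\operatorname{Cov}\big((y_i,x_i)^\top,(y_j,x_j)^\top\big)$, and define
$$K=JM_{12}\,JM_{23}\,JM_{31},\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$
Then $K$ has one positive and one negative eigenvalue. The eigenspace of the positive one is spanned by $(1,-\beta_1)^\top$.

*Proof.* For $i\ne j$, put $c_{ij}=\operatorname{Cov}(\alpha_i,x_j)$. In case (i), $c_{ij}=-\Sigma_{ii}\Gamma_{ij}$. In both cases, Lemma 1 shows that $c_{ij}$ has sign $\sigma_i\sigma_j$.

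Let $a_i=(1,-\beta_i)^\top$. Since $y_i=\beta_ix_i+\alpha_i$ and $\operatorname{Cov}(\alpha_i,\alpha_j)=0$, we have $M_{ij}a_j=c_{ji}(\beta_i,1)^\top$. Thus $JM_{ij}a_j=c_{ji}a_i$, and
$$Ka_1=c_{13}c_{32}c_{21}\,a_1.\tag{4}$$
This eigenvalue has sign $(\sigma_1\sigma_2\sigma_3)^2=1$.

The change of variables $(y_i,x_i)\mapsto(\alpha_i,x_i)$ has determinant one, so $\det M_{ij}=-c_{ij}c_{ji}<0$. Hence $\det K<0$, and the other eigenvalue is negative. ∎

**Remark 1.** Case (ii) covers latencies such as $\beta_ex^4$, and allows edges to be unused on some days. In both cases, only covariances between different edges enter $K$. It is therefore unchanged by additive errors in $(y_i,x_i)$ that are uncorrelated across edges and with the true values.

**Theorem 2 (Topological Criterion).** Suppose Assumptions 1–2 hold and $r=0$. Then $\beta_e$ is identified if and only if the block of $e$ has at least three edges.

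*Proof.* Let $b$ be $0$-consistent. By Prop. 2, the models with slopes $b$ and $\beta$ both satisfy hypothesis (i) of Thm. 1 and generate the same data. Hence $b$ and $\beta$ agree on every junction.

If $b_e=\beta_e$ and $g$ is adjacent to $e$ in the same block, then
$$0=\Sigma(b)_{eg}=(\beta_g-b_g)\operatorname{Cov}(\alpha_e,f_g).$$
The covariance is nonzero by Lemma 1(a), so $b_g=\beta_g$. Thus agreement extends to every block containing a junction.

Next, suppose the block is a cycle with at least three edges and signed cycle vector $\chi$. On this block, $\Gamma=\chi\chi^\top/(\chi^\top B\chi)$, so $c_{ij}$ has sign $-\chi_i\chi_j$. For any three of its edges, (4) and $\det K<0$ still hold, and $a_1$ now belongs to the negative eigenvalue. The same is true in the model with slopes $b$, so the slopes agree on this block.

On a bridge the flow is constant, so $b_e$ does not affect $\Sigma(b)$. On a Pigou block $\{1,2\}$, the flows depend only on $\alpha_1,\alpha_2$. Change only these two slopes, and put $\Delta_i=\beta_i-b_i$. Consistency then reduces to
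$$c_{21}\Delta_1+c_{12}\Delta_2+\operatorname{Cov}(f_1,f_2)\Delta_1\Delta_2=0.$$
Since $c_{12},c_{21}>0$, every small $\Delta_1\ne0$ gives a small solution $\Delta_2\ne0$. This is the hyperbola of [6]. ∎

On grids, the junction formula can succeed with far fewer observations than edges.

**Corollary 1.** Fix $\kappa\ge3$. In addition to Assumptions 1–2, suppose that:

- all degrees are at most $\kappa$, and $\beta_e\in[1,\kappa]$;
- each edge belongs to a junction, any two of whose edges lie on a cycle of length at most $\kappa$;
- the $\alpha_e$ are independent, with $\operatorname{Var}(\alpha_e)\ge\lambda^2$ and $|\tilde\alpha_e|\le\kappa\lambda$ for some $\lambda>0$.

For $\xi,p\in(0,1)$, apply Thm. 1 to these junctions using empirical covariances. Then $O_\kappa(\xi^{-2}\log(m/p))$ observations suffice to estimate all slopes within $\xi$, with probability at least $1-p$.

*Proof.* Rescale the centered data so that $\lambda=1$. In Lemma 1(a), we have $h(u)\ge1/\kappa$, and each step along the path to $u'$ loses at most a factor $\kappa^2$. Hence (3) gives $|c_{ij}|\ge\kappa^{-2\kappa}$.

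Since $\|\Gamma\|_2\le1$, each $\tilde f_e$ and $\tilde y_e$ is a linear combination of the $\tilde\alpha_g$ with coefficient norm at most $1+\kappa$. These variables are therefore sub-Gaussian with a constant depending only on $\kappa$.

Thus each $K$ lies in a compact set, depending only on $\kappa$, of matrices that have eigenvalues of opposite signs and yield a slope in $[1,\kappa]$. The slope is a Lipschitz function of the matrix near this set. Bernstein's inequality and a union bound over the $O(m)$ covariances complete the proof. ∎

### B. Characterization of the Tolerable Number of Hidden Factors

**Theorem 3 (Factor Threshold).** Suppose Assumptions 1–2 hold with $\Sigma=D+UU^\top\in\mathcal F_r$, where $1\le r\le m$. Put $s=m-r$.

(a) Suppose $s\ge8w$ and $\binom{s+1}{2}>2m$. Then, for every $\beta$ and $D$ and almost every $U$, all slopes in blocks with at least three edges are identified.

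(b) Suppose $\binom{s+1}{2}<2m$. Then, for almost every $(\beta,D,U)$, some slope is not identified.

If $m\ge16w^2$, the second condition in (a) implies the first. If, in addition, the network has no bridges or Pigou blocks, the theorem decides every case except $\binom{s+1}{2}=2m$. Identification in (a) is global: the competing model need not be generic or close to the true one.

**Remark 2.** The width condition cannot be dropped. On parallel networks, where $w=m$, one factor already prevents identification, in agreement with [7].

To see this, let $y_0$ be the common centered latency and $v$ its variance. Put $g=\operatorname{Cov}(B^{-1}\alpha,y_0)/\sqrt v$, and let $u$ be a nonzero column of $B^{-1}U$. Define
$$u_t=u\cosh t+g\sinh t,\qquad g_t=u\sinh t+g\cosh t,\qquad \frac1{b_e}=\frac1{\beta_e}+\frac{(g_t-g)_e}{\sqrt v}.$$
For small $t\ne0$, we have $b>0$ and $b\ne\beta$. The vector $(y_e/b_e-f_e)_e$ has covariance $B^{-1}\Sigma B^{-1}+g_tg_t^\top-gg^\top$. Since $g_tg_t^\top-gg^\top=u_tu_t^\top-uu^\top$, this merely replaces the loading $u$ by $u_t$. Hence $b$ is $r$-consistent.

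The proof of Thm. 3 uses the inverse covariance of the data. As in latent-variable graphical models [13], this is a local matrix minus a low-rank one.

Choose a basis of $\mathcal C^\perp\times\mathcal C$ from the definition of $w$. Let $S_k\subseteq E$ be the support of its $k$-th vector, so that $|S_k|\le w$. Regard $T_b$ as a matrix in this basis, and define
$$P(b,D)=T_b^\top D^{-1}T_b.$$
Column $k$ of $T_b$ is supported on $S_k$, and row $e$ depends only on $b_e$. Therefore *row $k$ of $P(b,D)$ depends only on $(b_e,D_{ee})_{e\in S_k}$*.

Let $\Omega$ be the inverse covariance of the coordinates of $(\tilde y,\tilde f)$ in this basis. For every $b>0$, we have $\Omega=T_b^\top\Sigma(b)^{-1}T_b$. The Woodbury identity gives
$$\Omega=P(\beta,D)-A,\qquad A=T_\beta^\top D^{-1}U(I+U^\top D^{-1}U)^{-1}U^\top D^{-1}T_\beta.\tag{5}$$
Here $A\succeq0$ and $\operatorname{rank}A=\operatorname{rank}U$.

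Two explanations of the same data must differ by the same matrix $Q$ in both terms of (5). Lemma 2 bounds the supply of such $Q$ by rank. Lemma 3 bounds the set of matrices $A$ that can absorb a given $Q$.

**Lemma 2.** Fix $(\beta,D)$. Let $\mathcal Q_\rho$ be the set of matrices of rank $\rho$ of the form $P(\beta,D)-P(b,D')$, with $b>0$ and $D'\succ0$ diagonal. Then $\dim\mathcal Q_\rho\le\min\{2m,2w\rho\}$.

*Proof.* The first bound counts the parameters $(b,D')$. For the second, a symmetric matrix $Q$ of rank $\rho$ has an invertible principal submatrix $Q_{\mathcal I\mathcal I}$ with $|\mathcal I|=\rho$, and
$$Q=Q_{\mathcal I\bullet}^\top Q_{\mathcal I\mathcal I}^{-1}Q_{\mathcal I\bullet}.$$
The rows indexed by $\mathcal I$ depend on at most $2w\rho$ parameters. Thus $\mathcal Q_\rho$ is covered by finitely many rational images of sets of dimension at most $2w\rho$. ∎

Let $\mathcal S_r$ be the set of positive semidefinite $m\times m$ matrices of rank $r$. Its dimension is $rs+\binom{r+1}{2}$.

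**Lemma 3.** Let $Q$ be symmetric of rank $\rho\ge1$, and let
$$\mathcal A(Q)=\{A\in\mathcal S_r:\ A-Q\succeq0,\ \operatorname{rank}(A-Q)\le r\}.$$
If this set is nonempty, its codimension in $\mathcal S_r$ is at least $\binom{s+1}{2}$ or is strictly greater than $s\rho/4$.

*Proof.* Given $A\in\mathcal A(Q)$, put
$$A'=A-Q,\qquad W=\ker A,\qquad W_0=W\cap\ker A'.$$
Write $i=\dim W_0$ and $j=s-i$. Choose an $s$-dimensional space $W'$ with $W_0\subseteq W'\subseteq\ker A'$. Then $W\cap W'=W_0$, so $\dim(W+W')=s+j$ and $j\le r$. We record three facts.

- On $W$, we have $Q=-A'$. Hence $W\cap\ker Q=W_0$ and $\dim QW=j$.
- The quadratic form of $Q$ is negative definite on a complement of $W_0$ in $W$. Since $Q=A$ on $W'$, it is positive definite on a complement of $W_0$ in $W'$. Hence $\rho\ge2j$.
- For $x\in W$ and $x'\in W'$, we have $x'^\top Qx=x'^\top Ax-(A'x')^\top x=0$. Hence $W'\subseteq(QW)^\perp$.

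For fixed $j$, we bound the dimension of the set of tuples $(W_0,W,W',A)$ by choosing their entries in order.

| Choice | Constraint | Dimension at most |
|---|---|---|
| $W_0$ | $W_0\subseteq\ker Q$ | $i(m-\rho-i)$ |
| $W$ | $W_0\subseteq W$ | $jr$ |
| $W'$ | $W_0\subseteq W'\subseteq(QW)^\perp$ | $j(r-j)$ |
| $A$ | $A=0$ on $W$, and $A=Q$ on $W'$ | $\binom{r-j+1}{2}$ |

The first three entries are dimensions of Grassmannians. For the last, two admissible matrices differ by a symmetric matrix that annihilates $W+W'$, which has codimension $r-j$.

Subtract the total from $\dim\mathcal S_r$, using $m-i=r+j$ and $\binom{r+1}{2}-\binom{r-j+1}{2}=jr-\binom j2$. The matrices $A$ with this value of $j$ have codimension at least
$$\gamma=i(\rho-j)+\binom{j+1}{2}.$$

Write $\rho=2j+t$ with $t\ge0$. If $t\ge i$, then
$$\gamma\ge ij+\binom{i+1}{2}+\binom{j+1}{2}=\binom{s+1}{2}.$$
If $t<i$, then
$$4\gamma-s\rho=j(2i-t+2)+3it>0,$$
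because $i\ge1$ and $(j,t)\ne(0,0)$. Taking the union over $j$ proves the lemma. ∎

*Proof of Thm. 3.* (a) Fix $(\beta,D)$, and define
$$\mathcal B=\bigcup_{\rho=1}^m\ \bigcup_{Q\in\mathcal Q_\rho}\mathcal A(Q).$$
By hypothesis, $\binom{s+1}{2}>2m$ and $s\rho/4\ge2w\rho$. Lemmas 2 and 3 therefore show that, for every $Q\in\mathcal Q_\rho$, the codimension of $\mathcal A(Q)$ exceeds $\dim\mathcal Q_\rho$. The semialgebraic set of pairs $(Q,A)$ with $Q\in\mathcal Q_\rho$ and $A\in\mathcal A(Q)$ thus has dimension below $\dim\mathcal S_r$. Projecting gives $\dim\mathcal B<\dim\mathcal S_r$.

The map $UU^\top\mapsto A$ is injective, because $A=T_\beta^\top(D^{-1}-\Sigma^{-1})T_\beta$. On matrices of full column rank, the fibers of $U\mapsto UU^\top$ have dimension $\binom r2$. Since $\dim\mathcal S_r+\binom r2=mr$, almost every $U$ has rank $r$ and satisfies $A\notin\mathcal B$. Fix such a $U$.

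Let $b$ be $r$-consistent, with $\Sigma(b)=D'+U'U'^\top$. Applying (5) to this model gives $\Omega=P(b,D')-A'$, where $A'\succeq0$ has rank at most $r$. Hence
$$Q:=P(\beta,D)-P(b,D')=A-A'.$$
If $Q\ne0$, then $A\in\mathcal B$, a contradiction. So $P(\beta,D)=P(b,D')$, which rearranges to
$$(T_bT_\beta^{-1})\,D\,(T_bT_\beta^{-1})^\top=D'.$$
By (2), $b$ is $0$-consistent for the pair $(\beta,D)$. Thm. 2 now gives the claim.

(b) We first bound the rank of the derivative of $(D,U)\mapsto D+UU^\top$, by a calculation that is standard in factor analysis [14].

Choose $N\in\mathbb R^{m\times s}$ whose first $s$ rows are the unit vectors. Let the subsequent rows be distinct sums of two different unit vectors until these run out, and zero thereafter. If $n_e^\top$ is row $e$, the matrices $n_en_e^\top$ span a space of dimension $\min\{m,\binom{s+1}{2}\}$.

Take $U$ of rank $r$ with $U^\top N=0$. Variations of $U$ produce exactly the symmetric matrices $X$ with $N^\top XN=0$. Under $X\mapsto N^\top XN$, variations of $D$ produce the span of the $n_en_e^\top$. The image of the derivative therefore has codimension
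$$\max\Big\{0,\binom{s+1}{2}-m\Big\}<m.$$
Consequently, the derivative of the polynomial map $\Psi(\beta,D,U)=(\beta,D+UU^\top)$ has rank greater than $\binom{m+1}{2}$ at one point, and hence on a dense open set.

Let $\mathcal G$ be the semialgebraic set of pairs $(\beta,\Sigma)$, with $\Sigma\in\mathcal F_r$, at which all slopes are identified. If two pairs in $\mathcal G$ give the same $\Omega$, each slope vector is consistent for the other pair. The slopes then coincide, and so do the covariances. Thus $(\beta,\Sigma)\mapsto\Omega$ is injective on $\mathcal G$, and $\dim\mathcal G\le\binom{m+1}{2}$.

If $\Psi^{-1}(\mathcal G)$ had positive measure, it would contain an open set. The image of that set would have dimension greater than $\binom{m+1}{2}$, a contradiction. ∎

For smaller $r$, recovery is explicit. It uses the minor-completion technique of Anderson and Rubin [15].

**Proposition 3.** Under Assumptions 1–2 with $\Sigma=D+UU^\top\in\mathcal F_r$, suppose each $S_k$ meets at most $\nu$ of the sets $S_1,\dots,S_m$, and $(\nu+1)(r+1)\le m$. For almost every $U$, the slopes in blocks with at least three edges can be computed from $\Omega$ with polynomially many arithmetic operations and square roots.

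*Proof.* If $S_k\cap S_l=\emptyset$, then $P(\beta,D)_{kl}=0$, so $A_{kl}=-\Omega_{kl}$ is known. For arbitrary $k,l$, choose a set $\mathcal I$ of $r$ indices whose supports miss $S_l$. Then choose a set $\mathcal J$ of $r$ indices whose supports miss those indexed by $\mathcal I\cup\{k\}$. The bound on $r$ permits both choices.

For almost every $U$, any $r$ rows of $T_\beta^\top D^{-1}U$ are independent. By (5), $A_{\mathcal I\mathcal J}$ is then invertible, and
$$A_{kl}=A_{k\mathcal J}A_{\mathcal I\mathcal J}^{-1}A_{\mathcal Il}.$$
All entries on the right are known, so we recover $A$. The matrix $(\Omega+A)^{-1}$ is the covariance that the data would have with $\Sigma=D$. Apply Thm. 1 and the steps in the proof of Thm. 2 to it. ∎

On a square grid, node stars and unit squares give $\nu\le9$, so Prop. 3 applies whenever $r\le m/10-1$.

## V. Experiments

The following examples are exact population calculations.

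**Two edges.** Take the Pigou instance of [1], with slopes $(1.5,0.1)$ and disturbances uniform on a disc of radius $0.2$ centered at $(20,30)$. We use demand $100$, which reproduces the value $\epsilon_{\max}=39.8$ reported there. Without tolls, the mean flows are $(12.5,87.5)$ and the regression slopes are $(0.7,-0.7)$. The $0$-consistent slopes are the positive solutions of
$$2.26+1.4(b_2-b_1)-2b_1b_2=0.$$
By [1, Thm. 2], the optimal nominal toll for mean disturbance $\theta$ satisfies $\tau_1-\tau_2=(\theta_2-\theta_1)/2$ in both models below. The last column evaluates each toll in the true model.

| Model used | Slopes | Mean disturbance | $\tau_1-\tau_2$ | Expected system latency |
|---|---|---|---|---|
| True | $(1.5,\ 0.1)$ | $(20,\ 30)$ | $5$ | $3859.38$ |
| Indistinguishable | $(1.3,\ 11/30)$ | $(22.5,\ 20/3)$ | $-95/12$ | $3963.65$ |
| No toll | | | $0$ | $3875.00$ |

A designer who knows only that the disturbances are uncorrelated cannot even tell which road to toll.

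**Three edges.** Take three fully utilized parallel edges with slopes $(2,1,1)$ and uncorrelated disturbances of equal variance. Regression returns $(1/3,-1/14,-1/14)$. The matrix $K$ is a positive multiple of
$$\begin{pmatrix}8&-1\\-36&-8\end{pmatrix}.$$
The eigenvalue $10$ of this matrix has eigenvector $(1,-2)^\top$, which recovers $\beta_1=2$.

**A grid.** A grid with $20\times20$ nodes, directed from one corner to the opposite corner, has $m=760$ and $w\le4$. Since $\binom{55}{2}<1520<\binom{56}{2}$, its slopes are generically identified with up to $705$ hidden factors, and generically not identified with $706$ or more.

## VI. Conclusion and Future Work

In fully utilized affine networks with one origin and destination, passive data can replace prior knowledge of the latency functions. With uncorrelated disturbances, only bridges and Pigou blocks prevent this. On networks without such blocks and with $m\ge16w^2$, generic identification survives about $m-2\sqrt m$ hidden factors, and no more.

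The equality case $\binom{s+1}{2}=2m$ remains open, as does the threshold for general networks of larger width. Thm. 3 concerns population covariances, and gives neither a sample bound nor an efficient algorithm near the threshold. Our negative results restrict only the covariance of the disturbances, so stronger distributional assumptions may overcome them. Finally, networks with several origin-destination pairs will require a replacement for Lemma 1.
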